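# Complete neighbourhood conditions for network families with time-invariant link uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite library of stable, strictly proper, single-output linear agents with typed ports generates infinitely many networks. The worst stability margin among them is studied, for norm-bounded linear time-invariant link uncertainty. Every uncertainty level below this margin is shown to be certified, at each complex frequency, by a finite ordered list of neighbourhood inequalities, which are generally not quadratic. No size-independent gain bound is assumed, and none need exist. The main result is that the margin can be approximated by linear programming, in time polynomial in the size of the library and the reciprocal of the accuracy, when the number of ports per agent is bounded. For this, the nonzero agent transfer functions must have no zeros in the closed right half-plane, or none on the imaginary axis if stability with ideal links is given. The same task is NP-hard for a single prescribed network.

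## I. Introduction

A decentralized stability condition is useful because it covers every network whose parts satisfy it, whatever the size. Many such conditions are available [1]–[4], often based on integral quadratic constraints (IQCs) [5]. For networks with uncertain links, Mariano and Cantoni give link-wise conditions in [6] and neighbourhood conditions in [7], and leave other decompositions to future work. This raises two questions. How much uncertainty can the best neighbourhood condition certify, and can that condition be found?

Existing converse results show that particular criteria cannot be relaxed [8], [9], and [4] optimizes within a prescribed class of multipliers. In [10], the best sound certificate is identified with the worst margin over all systems consistent with the available information. For neighbourhood information, this is the worst case of a structured singular value over infinitely many graphs, and that quantity is NP-hard to compute for even one matrix [11].

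In this paper, both questions are answered for the single-output agent model of [6], [7], with strictly proper rational agents and linear time-invariant links. The networks are those that can be wired from a finite library. The contributions are as follows.

- Finite lexicographic lists of neighbourhood inequalities certify every uncertainty level below the worst-case margin (Theorem 2).
- For bounded degree, and under an assumption on agent zeros, this margin can be approximated in polynomial time, along with a certificate (Theorem 3).
- The same approximation problem is NP-hard for one given network (Proposition 2). However, the largest margin that any local test can certify for that network is a library margin (Corollary 1).

Several known ideas are used. Singularity under entrywise uncertainty is expressed by the inequality of Oettli and Prager [12]. Graphs are assembled by counting matching local configurations, as in graph-cover decoding [13]. Since signal amplitudes have unbounded range, the counting leads to linear equations in polynomials with non-negative coefficients. Einsiedler, Mouat and Tuncel [14] give a local-global principle for these, which Dong [15] uses for decision problems in semigroups. The new steps are the reduction of robust network stability to such equations, and a stretching argument in which a little extra link uncertainty replaces a continuum of tests by polynomially many.

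Preliminaries are collected next. Section III contains the model and the stretching argument. The main results and an example are in Section IV, and Section V concludes.

## II. Preliminaries

### A. Basic notation

The set of integers from $i$ to $j$ is $[i:j]$, and $\mathbb C_+$ is the closed right half-plane. A prime denotes transposition, $e_i$ is a coordinate vector, and vector inequalities are entrywise. The relation $s\succ0$ means that $s\neq0$ and its first nonzero entry is positive, and $s\succeq0$ also allows $s=0$. The size of rational data is its bit length, with polynomials given by coefficient lists.

Polynomial-time linear programming and the following facts are used; see [16], [17].

- *Stiemke:* a subspace of $\mathbb R^T$ containing no positive vector is orthogonal to some nonzero $c\geq0$.
- *Pólya:* if a Laurent polynomial $f$ is positive on $(0,\infty)$, then $(1+z)^Nf(z)$ has non-negative coefficients for all large $N$.
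- *Cauchy:* if a nonzero integer polynomial has coefficients of modulus at most $\Gamma-1$, then its nonzero roots have modulus in $(1/\Gamma,\Gamma)$.

### B. Signals and systems

The stable proper real-rational transfer matrices form $\mathbf{RH}_\infty$, with norm $\|\cdot\|_\infty$. The small-$\mu$ theorem is needed in the following form.

**Theorem 1** ([18, Ch. 11])**.** *Let $G\in\mathbf{RH}_\infty$ be square and strictly proper. The infimum of $\|\Delta\|_\infty$ over diagonal $\Delta\in\mathbf{RH}_\infty$ with $(I-G\Delta)^{-1}\notin\mathbf{RH}_\infty$ equals the infimum of $\|\Delta\|$ over constant complex diagonal $\Delta$ with $\det(I-G(\lambda)\Delta)=0$ for some $\lambda\in\mathbb C_+$. The value is unchanged if $\lambda$ is restricted to the imaginary axis.*

### C. Graphs

A cover of a graph is a graph mapped onto it so that the edge ends at each vertex correspond bijectively to those at its image. Vertex and edge-end data are copied to a cover through this map.

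**Lemma 1.** *Every finite graph, possibly with loops and parallel edges, has a finite simple cover.*

*Proof.* Orient the edges and number them $k\in[1:m]$. Take vertices $(i,c)$, with $c$ an integer modulo $2m+1$. If edge $k$ runs from $i$ to $j$, join $(i,c)$ to $(j,c+k)$. The residues $\pm1,\dots,\pm m$ are distinct and nonzero, so the result is simple. ∎

## III. Networked system model and robust stability analysis

Fix a finite set of *port types*, with an involution $\tau\mapsto\bar\tau$. A *library* $\mathcal L$ is a finite set of agent models. Model $a$ has $m_a\in[1:D]$ ports. Port $k$ has a type $\tau_{a,k}$ and a strictly proper scalar transfer function $h_{a,k}\in\mathbf{RH}_\infty$, which may be zero.

A *network* $\mathcal N$ from $\mathcal L$ is a finite simple graph with a model $a(i)$ at each vertex $i$. The edges at $i$ are enumerated by the ports of $a(i)$, and the two ends of each edge have conjugate types. With $j(i,k)$ the neighbour at port $k$, the dynamics are

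$$y_i=\sum_k h_{a(i),k}\big(R_{i,k}\,y_{j(i,k)}+d_{i,k}\big),\tag{1}$$

where $R_{i,k}\in\mathbf{RH}_\infty$ is a link and $d_{i,k}$ is a disturbance. Ideal links have $R_{i,k}=1$.

Any rule that admits an agent according to its own model and those of its neighbours, drawn from a finite list, defines a library. The admitted neighbourhoods become the models, and each type records the original models and port numbers at both ends of an edge.

The *margin* $\delta^*(\mathcal N)$ is the infimum of $\max_{i,k}\|R_{i,k}-1\|_\infty$ over links that make (1) unstable. The object of study is

$$\delta^*(\mathcal L):=\inf\{\delta^*(\mathcal N)\mid \mathcal N\text{ is a network from }\mathcal L\}\in[0,\infty].$$

Call a multiset of models *balanced* if it has equally many ports of types $\tau$ and $\bar\tau$, for every $\tau$. The ports of two copies of such a multiset can be paired, and Lemma 1 then gives a network. So linear programming decides whether a model occurs in some network. Models that do not are discarded throughout.

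Given $\lambda\in\mathbb C_+$ and a model $a$, write $h_k=h_{a,k}(\lambda)$. A tuple $(y,v)\in\mathbb C\times\mathbb C^{m_a}$ is *$\delta$-admissible* if

$$\Big|y-\sum_kh_kv_k\Big|\leq\delta\sum_k|h_kv_k|.\tag{2}$$

A *$\delta$-mode* of a network at $\lambda$ is a nonzero vector $(y_i)$ for which every tuple $(y_i,(y_{j(i,k)})_k)$ is $\delta$-admissible.

**Lemma 2.** *The margin $\delta^*(\mathcal N)$ is the infimum of those $\delta$ for which $\mathcal N$ has a $\delta$-mode at some $\lambda\in\mathbb C_+$. If $\mathcal N$ is stable with ideal links, then $\lambda$ may be restricted to the imaginary axis.*

*Proof.* As the $r_k$ range over $|r_k-1|\leq\delta$, the sum $\sum_kh_kr_kv_k$ fills the disc in (2). Thus a $\delta$-mode exists exactly when complex link gains within $\delta$ of one make (1) singular at $\lambda$. If the ideal network is unstable, it has a $0$-mode in $\mathbb C_+$. Otherwise, apply Theorem 1 to the loop formed by the ideal network and $\mathrm{diag}(R_{i,k}-1)$. ∎

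A *supply* is a family of maps $s_\tau:\mathbb C^2\to\mathbb R^J$, with $J$ finite, such that

$$s_\tau(y,v)=-s_{\bar\tau}(v,y).\tag{3}$$

The *neighbourhood conditions* at $(\delta,\lambda)$ require that, for every model $a$ and every $\delta$-admissible $(y,v)$,

$$\sum_k s_{\tau_{a,k}}(y,v_k)\succeq0,\quad\text{with $\succ$ if } y\neq0.\tag{4}$$

**Lemma 3.** *If a supply satisfies (4), then no network from $\mathcal L$ has a $\delta$-mode at $\lambda$.*

*Proof.* For a mode, the sum of (4) over all agents is $\succ0$. By (3), the two terms of each edge cancel, which is a contradiction. ∎

The converse rests on an algebraic result. Consider *tiles* $t\in[1:T]$, each with vectors $u_t,w_t\in\mathbb Z^r$ and a length $g_t\in[0:L]$, where $L\geq1$. Let $A(z)$ and $A^+(z)$ have the respective columns

$$u_t+w_tz^{g_t}\qquad\text{and}\qquad u_t+w_tz^{g_t+1}.$$

Multiplying a column by $z^\ell$ represents *placing* the tile at level $\ell$. A column of $A^+$ represents a *stretched* tile.

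A *cut* for $S\subseteq[1:T]$ at $x>0$ consists of an $\mathbb R^r$-valued polynomial $\pi$ of degree at most $rL$, and $c\in\mathbb R^S$ with $c\geq0$ and $\sum_tc_t=1$, such that

$$\pi(\ell)'u_t+x^{g_t}\pi(\ell+g_t)'w_t=c_t\quad\text{for all }t\in S,\ \ell\in\mathbb Z.\tag{5}$$

For given rational $x$, equating coefficients of $\ell$ makes this a linear program.

Let $\alpha\geq1$ be an integer bounding the entries of every $|u_t|+|w_t|$, and set $\Gamma:=1+r!(\alpha2^L)^r$. Define

$$\xi_i:=1+\frac1\Gamma\Big(1+\frac1{2L}\Big)^i,\qquad \mathcal X:=\{1\}\cup\{\xi_i,\,1/\xi_i\mid i\in[0:I]\},$$

where $I$ is least with $\xi_I\geq\Gamma$. The *elimination* starts from $S=[1:T]$. While $S$ is nonempty and has a cut at some $x\in\mathcal X$, it records the cut and deletes the tiles with $c_t>0$.

**Lemma 4.** *The elimination takes time polynomial in $L$ and the size of the tile data. If it stops with $S\neq\emptyset$, then*

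$$AF+A^+F^+=0\tag{6}$$

*has a nonzero solution in vectors $F,F^+$ of Laurent polynomials with non-negative integer coefficients.*

*Proof.* There are at most $T$ deletions, $I=O(L\log\Gamma)$, and every linear program has polynomial size. This gives the time bound.

Suppose the final $S$ is nonempty, and restrict $A$ and $A^+$ to its columns. Call $x>0$ *good* if (6) has a real Laurent polynomial solution for which $F(x)>0$ and $F^+$ has non-negative coefficients. Steps 1–3 show that every $x>0$ is good.

*Step 1: points of $\mathcal X$.* For $x\in\mathcal X$, it is claimed that some polynomial vector $G$ satisfies $AG=0$ and $G(x)>0$. Otherwise, Stiemke's theorem gives $c\geq0$, with $\sum_tc_t=1$, orthogonal to $\{G(x)\mid AG=0\}$.

Take a Smith form $A=U\Sigma V$ over $\mathbb R[z]$. The nonzero diagonal entries $\sigma_1,\dots,\sigma_\rho$ of $\Sigma$ have degree at most $rL$. The kernel of $A$ is given by $(VG)_i=0$ for $i\leq\rho$. Hence, for arbitrary $G$, the number $c'G(x)$ is a fixed linear combination of the $(VG)_i(x)$ with $i\leq\rho$.

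Now $(U^{-1}AG)_i=\sigma_i(VG)_i$. Differentiating as many times as $\sigma_i$ vanishes at $x$ recovers a nonzero multiple of $(VG)_i(x)$. So there are constant vectors $b_k$ with

$$c'G(x)=\sum_{k=0}^{rL}b_k'\,(AG)^{(k)}(x)\quad\text{for all }G.$$

Taking $G=z^\ell e_t$ yields (5), with $\pi(\ell)=\sum_kx^{-k}\ell(\ell-1)\cdots(\ell-k+1)\,b_k$. This contradicts the absence of a cut.

*Step 2: points near $0$, $1$ and $\infty$.* For every minor $f$ of $A$, the coefficients of $f(z)$ and $f(1+z)$ have modulus at most $\Gamma-1$. By Cauchy's bound, $f$ is either identically zero or has no root in

$$(0,1/\xi_I],\qquad[1/\xi_0,1),\qquad(1,\xi_0],\qquad[\xi_I,\infty).$$

Fix one of these intervals, and let $x\in\mathcal X$ be its closed endpoint. By Step 1, $\ker A(x)$ contains a positive vector. This is a sum of non-negative kernel vectors of minimal support.

If $C$ is such a support, then the columns in $C$ have rank $|C|-1$, both at $x$ and over $\mathbb R(z)$. By Cramer's rule, the corresponding vector is the value at $x$ of a polynomial kernel vector whose entries are constant multiples of minors. These keep their signs on the interval. Summing gives one $G$ with $AG=0$ and $G>0$ on the whole interval. Denote the vectors for the first and last intervals by $G^0$ and $G^\infty$.

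*Step 3: stretching.* Bernoulli's inequality gives $\xi_{i+1}\leq\xi_i^{1+1/(2L)}$. So for every remaining $x$ there is $\beta\in[1,1+1/(2L)]$ with $\tilde x:=x^\beta\in\mathcal X$. Take $G$ from Step 1 at $\tilde x$, of degree $d$. For large $M$, write

$$G(z)\sum_{\ell=0}^{M-1}(z/\tilde x)^\ell=\sum_\ell f_\ell z^\ell .$$

This vector is in the kernel of $A$. For $\ell\in[d:M-1]$, its coefficient is $f_\ell=\tilde x^{-\ell}G(\tilde x)>0$. At most $2d$ other coefficients are nonzero, and they are $O(\tilde x^{-\ell})$, uniformly in $M$. Define

$$\varphi(\ell):=\ell+\big\lfloor(\beta-1)\min\{\max\{\ell,d+L\},M-1\}\big\rfloor .$$

Applying the linear map $z^\ell\mapsto z^{\varphi(\ell)}$ to the kernel equation gives

$$\sum_{t,\ell}f_{\ell,t}\big(u_tz^{\varphi(\ell)}+w_tz^{\varphi(\ell+g_t)}\big)=0.$$

Since $(\beta-1)L\leq1/2$, the difference $\varphi(\ell+g_t)-\varphi(\ell)$ is $g_t$ or $g_t+1$. Put $f_{\ell,t}z^{\varphi(\ell)}$ into $F_t$ in the first case, and into $F_t^+$ in the second. Then (6) holds.

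The second case requires $\ell\in[d:M-1]$, so $F^+$ has non-negative coefficients. For each $t$, it occurs for at most $L((\beta-1)M+1)\leq M/2+L$ values of $\ell$. Further, $|\varphi(\ell)-\beta\ell|\leq1+d+L$ whenever $f_\ell\neq0$. Thus $x^{\varphi(\ell)}\tilde x^{-\ell}$ lies between positive constants independent of $M$. It follows that $F_t(x)\geq c_1M-c_2$ with $c_1>0$, and so $x$ is good.

*Step 4: patching.* This step follows the local-global idea of [14], [15]. Put $b:=\xi_I$. By compactness, there are finitely many solutions $(F^i,F^{i,+})$ as above such that some $F^i$ is positive at each point of $[1/(4b),4b]$. Take a subordinate continuous partition of unity. Approximate its square roots by polynomials, square them, and add a small positive constant. This gives everywhere positive polynomials $\chi_i$ with $\sum_i\chi_iF^i>0$ on that interval. Set

$$Q:=\sum_i\chi_iF^i+\Big(\frac z{2b}\Big)^NG^\infty+(2bz)^{-N}G^0 .$$

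On $[1/b,b]$, both added terms tend uniformly to zero as $N\to\infty$. On $[b,4b]$, the first is positive and the second tends to zero. On $[4b,\infty)$, the first dominates for large $N$, because the entries of $G^\infty$ are bounded below, and the other terms above, by constant multiples of fixed powers of $z$. The range below $1/b$ is symmetric. So $Q>0$ on $(0,\infty)$ for large $N$.

The pair $(Q,\sum_i\chi_iF^{i,+})$ solves (6). By Pólya's theorem, applied to each $\chi_i$ and each entry of $Q$, multiplication by a power of $1+z$ makes all its coefficients non-negative. These coefficients solve finitely many homogeneous linear equations over the integers. Hence a nonzero non-negative integer solution exists. ∎

## IV. Main result: Complete and computable neighbourhood conditions

Admissible tuples are now encoded by tiles. Fix $\delta\geq0$, $\eta\in(0,1]$ and $\lambda_0\in\mathbb C_+$. Choose $K\geq1$ such that every nonzero $|h_{a,k}(\lambda_0)|$ lies in $[1/K,K]$. Set

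$$\theta:=\frac\eta{24},\qquad q:=1+\frac\theta{4D},\qquad1+\delta_i:=(1+\delta)\Big(\frac{1+\theta}{1-\theta}\Big)^i,$$

and let $L$ be the least integer with

$$q^L\geq8DK^2(1+\delta)/\theta.\tag{7}$$

Note that $q^D-1\leq\theta/2$ and $1+\delta_5\leq(1+\eta)(1+\delta)\leq2(1+\delta)$.

Choose $O(1/\theta)$ rational points on the unit circle, such that every point of the circle is within $\theta/2$ of one of them. A *lattice number* is zero, or $\zeta q^\ell$ with *phase* $\zeta$ one of these points and *level* $\ell\in\mathbb Z$. A nonzero complex number is rounded by taking a nearest phase, according to a fixed rule, and rounding its modulus down to a power of $q$. The relative error is at most $\theta$.

Two lattice tuples are *similar* if they have the same zero entries and phases, and the following holds for any two nonzero entries. Their level differences in the two tuples either differ by at most $D$, or have the same sign and modulus at least $L$.

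**Lemma 5.** *Let $(y,v)$ be $\delta_i$-admissible for coefficients $h_k$, where $i\leq4$, and put $\nu:=\sum_k|h_kv_k|$.*

*i) If $|\tilde y-y|\leq\theta(1+\delta_i)\nu$ and $\sum_k|\tilde h_k\tilde v_k-h_kv_k|\leq\theta\nu$, then $(\tilde y,\tilde v)$ is $\delta_{i+1}$-admissible for the coefficients $\tilde h_k$.*

*ii) If $h_k=h_{a,k}(\lambda_0)$ and $(y,v)$ is a lattice tuple, then every similar tuple is $\delta_{i+1}$-admissible.*

*Proof.* See Appendix. ∎

Given a nonzero lattice tuple $(y,v)$ for a model $a$, list its nonzero entries by increasing level, breaking ties by position. There are at most $D$ *gaps* between consecutive levels. The *reduction* of the tuple shortens every gap above $L$ to $L$, and shifts the top level to zero. It is similar to the original tuple. A *shape* is a model together with a reduced tuple that is $\delta_3$-admissible at $\lambda_0$.

If $(y,v_k)\neq0$, then port $k$ has a *level* $\ell$, which is the highest level in this pair. It also has a *symbol* $\sigma=(\tau_{a,k},\hat y,\hat v)$, where $(\hat y,\hat v)$ is $q^{-\ell}(y,v_k)$ with any entry of level at most $-L$ replaced by zero. The conjugate symbol is $\bar\sigma=(\bar\tau_{a,k},\hat v,\hat y)$. Reduction preserves symbols. The port is *attached* to whichever nonzero entry of the pair comes last in the list.

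Consider a shape $\omega$ with $n$ nonzero entries and gaps $g_1,\dots,g_{n-1}$. Tile vectors have one coordinate for each symbol, and one for each *token* $(\omega,i)$ with $i\in[1:n-1]$. Entry $i$ of $\omega$ gives a tile of length $g_i$, with $g_n:=0$, and

$$u=-e_{(\omega,i-1)}+\sum_{k\text{ attached to entry }i}(e_{\sigma_k}-e_{\bar\sigma_k}),\qquad w=e_{(\omega,i)}.$$

Here $e_{(\omega,0)}=e_{(\omega,n)}=0$. Whenever $g_i=L$, there is also a *spacer* tile of length one, with $-u=w=e_{(\omega,i)}$.

A lattice tuple with reduction $\omega$ is represented by a *chain*. Each entry tile is placed at the level of its entry, and spacers fill the excess of the long gaps. The token terms cancel, so the placed columns sum to

$$\sum_k(e_{\sigma_k}-e_{\bar\sigma_k})z^{\ell_k},\tag{8}$$

taken over the ports with nonzero pairs.

Run the elimination on these tiles, and let its $j$-th cut be $(\pi_j,c^j)$ at $x_j$. Define the $j$-th component of a supply by

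$$s^j_\tau(y,v):=x_j^{\ell}\,\pi_j(\ell)'(e_\sigma-e_{\bar\sigma}),\qquad s^j_\tau(0,0):=0,\tag{9}$$

where $\ell$ and $\sigma$ are the level and symbol of the rounded pair. Then (3) holds. Up to rounding, (9) is the amplitude raised to the power $\log x_j/\log q$, times a direction-dependent polynomial in the logarithm of the amplitude.

**Proposition 1.** *If the elimination deletes every tile, then (9) satisfies (4) at $(\delta,\lambda)$ whenever*

$$|h_{a,k}(\lambda_0)-h_{a,k}(\lambda)|\leq\theta|h_{a,k}(\lambda)|\quad\text{for all }a,k.\tag{10}$$

*Otherwise, some network from $\mathcal L$ has a $\delta_5$-mode at $\lambda_0$.*

*Proof.* Suppose every tile is deleted, and let $(y,v)\neq0$ be $\delta$-admissible at $\lambda$. Change the coefficients to those at $\lambda_0$, round the tuple, and reduce it. Three applications of Lemma 5 show that the result is a shape. So the rounded tuple has a chain.

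Let $j_0$ be the first stage that deletes a tile of this chain. By (5) and (8), for $j\leq j_0$,

$$\sum_ks^j_{\tau_{a,k}}(y,v_k)=\sum_{(t,\ell)\text{ in the chain}}c_t^j\,x_j^\ell .$$

This is zero for $j<j_0$ and positive for $j=j_0$, which gives (4).

Suppose instead that a tile survives. Lemma 4 gives a nonempty finite multiset of placed tiles, possibly stretched, whose columns sum to zero. Pair the occurrences of each token with opposite signs at each level. Spacers strictly increase the level, so the multiset splits into complete chains.

Each chain defines a lattice tuple, with the phases of its shape and the levels of its entry tiles. A gap below $L$ has grown by at most one, and a gap equal to $L$ is still at least $L$. The tuple is therefore similar to its shape, and hence $\delta_4$-admissible. Create one agent for each chain. Give each port the symbol from the shape, and the level of the entry to which it is attached.

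The symbol coordinates of (6) say that $\sigma$ and $\bar\sigma$ occur equally often at every level. Since every model occurs in some network, agents with zero tuples can be added to make the multiset of models balanced. The ports with zero pairs are then balanced by type as well. Take two copies of all agents, to settle parity. Join ports of conjugate symbol and equal level, and join zero ports of conjugate type.

It remains to compare the entry $v_k$ of an agent's tuple $(y,v)$ with the output $\tilde v_k$ of its actual neighbour. They agree at zero ports. At a port with symbol $(\tau,\hat y,\hat v)$ and level $\ell$, there are two cases.

- If $\hat v\neq0$, then both have the form $q^{\ell-e}\hat v$ with $e\in[0:D]$. So $|\tilde v_k-v_k|\leq\theta|v_k|/2$.
- If $\hat v=0$, then $|y|=q^\ell$, and both have modulus at most $q^{\ell-L}$. So $|\tilde v_k-v_k|\leq2q^{-L}|y|\leq4(1+\delta)q^{-L}\nu$, where $\nu=\sum_k|h_kv_k|$.

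By (7), $\sum_k|h_k||\tilde v_k-v_k|\leq\theta\nu$. Hence $(y,\tilde v)$ is $\delta_5$-admissible, by Lemma 5. Some port has a symbol, and at least one agent on its edge has nonzero output. The outputs therefore form a $\delta_5$-mode, which lifts to a simple graph by Lemma 1. ∎

Completeness of the neighbourhood conditions follows, for every library as defined in Section III.

**Theorem 2.** *If $0\leq\delta<\delta^*(\mathcal L)$, then for every $\lambda\in\mathbb C_+$ there is a supply, with finitely many components of the form (9), that satisfies (4) at $(\delta,\lambda)$. Conversely, if (4) can be satisfied at $(\delta,\lambda)$ for every $\lambda\in\mathbb C_+$, then $\delta\leq\delta^*(\mathcal L)$.*

*Proof.* Choose $\eta$ with $\delta+\eta(1+\delta)<\delta^*(\mathcal L)$, and take $\lambda_0=\lambda$. Lemma 2 excludes the second alternative of Proposition 1. The converse follows from Lemmas 2 and 3. ∎

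For computation, finitely many $\lambda_0$ must suffice.

**Assumption 1.** The $h_{a,k}$ have rational coefficients, and those that are not identically zero have no zeros in $\Omega$. Here either

i) $\Omega=\mathbb C_+$; or

ii) $\Omega$ is the imaginary axis, and every network from $\mathcal L$ is stable with ideal links.

Case ii) uses the standing stability assumption of [6], [7]. In case i), stability with ideal links is part of what is verified. Let $B$ be the total size of $\mathcal L$ and of rational $\delta$ and $\eta$.

**Lemma 6.** *Under Assumption 1, a set of rational points of $\Omega$ with the following property can be computed in time polynomial in $B$ and $1/\eta$. For each $\lambda\in\Omega$, either no network has a $\delta$-mode at $\lambda$, or (10) holds for some $\lambda_0$ in the set.*

*Proof.* See Appendix. ∎

**Theorem 3.** *There is a deterministic algorithm that, given a library satisfying Assumption 1 with at most $D$ ports per model, and rational $\delta\geq0$ and $\eta\in(0,1]$, returns a correct statement of one of the forms*

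$$\delta^*(\mathcal L)\geq\delta\qquad\text{or}\qquad\delta^*(\mathcal L)\leq\delta+\eta(1+\delta),\tag{11}$$

*in time $(B/\eta)^{O(D)}$. With the first statement, it also returns supplies (9) for the points of Lemma 6.*

*Proof.* At each point from Lemma 6, $\log K$ can be taken polynomial in $B/\eta$, and then so is $L$. There are at most $|\mathcal L|\,(O(DL/\theta))^{D+1}$ reduced tuples. Testing (2) for one of them is a sign test on a sum of $D+1$ square roots, which takes $2^{O(D)}$ times polynomial time. Building the tiles and running the elimination thus takes time $(B/\eta)^{O(D)}$.

If a tile survives at some point, then Proposition 1 and Lemma 2 give the second statement. Otherwise, Proposition 1 and Lemmas 3 and 6 exclude all $\delta$-modes in $\Omega$, and Lemma 2 gives the first. ∎

For fixed $D$ and any fixed bound $\bar\delta$, bisection now yields $\min\{\delta^*(\mathcal L),\bar\delta\}$ to within $\eta$, in time polynomial in $B$ and $1/\eta$. The algorithm does not construct an unstable network. The smallest one can be exponentially large, since types can force a deep binary tree.

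For comparison, consider one prescribed network. The next result is an analogue of the hardness of complex $\mu$ [11] for the present model.

**Proposition 2.** *Returning a correct statement (11) for $\delta^*(\mathcal N)$, with $1/\eta$ given in unary, is NP-hard. This holds even for $D=3$, under Assumption 1 i).*

*Proof.* See Appendix. ∎

What can be certified locally for $\mathcal N$ remains tractable. In a *local test*, each agent knows its own transfer functions and an arbitrary label, which may carry multipliers or other auxiliary data. It exchanges messages through its ports for finitely many rounds, according to a common deterministic rule, and then accepts or rejects. The test is *sound for $\delta$* if every labelled network accepted by all its agents has margin at least $\delta$. In particular, stability with ideal links is not presumed.

Let $\mathcal L_{\mathcal N}$ consist of the agents of $\mathcal N$. Each port is given its own type, conjugate to that of the port it meets.

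**Corollary 1.** *If a local test that is sound for $\delta$ accepts some labelling of $\mathcal N$, then $\delta\leq\delta^*(\mathcal L_{\mathcal N})$. Every $\delta<\delta^*(\mathcal L_{\mathcal N})$ is certified by the one-round test that checks (3) and (4). Under Assumption 1 i), Theorem 3 approximates this optimal local margin.*

*Proof.* The first claim uses the covering argument of [19]. Each component of a network from $\mathcal L_{\mathcal N}$ covers a component of $\mathcal N$. With copied labels, every agent receives the same messages as its image, and so accepts.

For the second claim, let the labels carry the supplies of Theorem 2. The test is sound by the summation in Lemma 3, together with Lemma 2. The last claim is immediate. ∎

An example shows the need to go beyond quadratic conditions. Let $g(\lambda)=1/(\lambda+1)$, and take types $\alpha,\bar\alpha,\beta,\bar\beta$. The library has the following models.

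| Model | Port types | Output |
|---|---|---|
| splitter | $\alpha,\bar\alpha,\bar\alpha$ | $\frac45gv_1$ |
| bridge | $\alpha,\bar\beta$ | $gv_1$ |
| combiner | $\beta,\beta,\bar\beta$ | $\frac45g(v_1+v_2)$ |
| source | $\bar\alpha$ | $0$ |
| sink | $\beta$ | $0$ |

For $\delta<1/4$, choose $p$ with $2(\frac45(1+\delta))^p<1$. Then $s_\alpha(y,v)=(|v|^p,0)$ and $s_\beta(y,v)=(0,|v|)$, extended by (3), satisfy (4) throughout $\mathbb C_+$. A ring of splitters, with the spare outputs led through bridges to sinks, is unstable for link gains $5/4$. So $\delta^*(\mathcal L)=1/4$.

Now let a source feed a binary tree of splitters of depth $n$, followed by bridges, a binary tree of combiners, and a sink. Its end-to-end gain at zero frequency is $(32/25)^n$. Strict IQC conditions of any fixed radius, with multipliers determined by the models in the neighbourhood, sum to an IQC whose constants are independent of network size. They would bound this gain uniformly in $n$. Hence they cannot certify the library, even for $\delta=0$.

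## V. Conclusions

For finite libraries of stable, strictly proper, single-output agents with linear time-invariant link uncertainty, lexicographic neighbourhood conditions recover the worst-case margin. Under Assumption 1 and bounded degree, they can be found to prescribed accuracy in polynomial time. The polynomial has high degree, so a practical implementation needs further work. Nonlinear or time-varying links, multi-output agents, and wiring rules that prescribe cycles are not covered.

## Appendix

***Proof of Lemma 5.*** For i), the new residual in (2) is at most
$$(\delta_i+\theta(1+\delta_i)+\theta)\nu=\delta_{i+1}(1-\theta)\nu,$$
while $\sum_k|\tilde h_k\tilde v_k|\geq(1-\theta)\nu$.

For ii), if $\nu=0$, then $y$ and all $h_kv_k$ vanish in both tuples. Otherwise, let $v_*$ be an entry of largest modulus among the $v_k$ with $h_k\neq0$, so that $|v_*|\leq K\nu$. Admissibility is invariant under scaling, so the similar tuple may be assumed to have the same entry $v_*$.

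By (7), $|y|\leq2(1+\delta)DK|v_*|<q^L|v_*|$. So two possibilities remain for $y$, and for each $v_k$ with $h_k\neq0$. Either its level changes by at most $D$, giving relative error at most $\theta/2$. Or it has the same phase and modulus at most $q^{-L}|v_*|$ in both tuples, giving error at most $Kq^{-L}\nu$. By (7), part i) applies. ∎

***Proof of Lemma 6.*** By strict properness, there is a power of two $W$, of polynomial size, such that $(1+\delta)\sum_k|h_{a,k}(\lambda)|<1$ for all $a$ and $|\lambda|\geq W$. Considering the largest $|y_i|$ shows that no $\delta$-mode exists there.

Let $\mathcal Z$ be the multiset of poles and zeros of the nonzero $h_{a,k}$, and $N:=|\mathcal Z|$. The case $N=0$ is trivial. The distance from $\mathcal Z$ to $\Omega$ is at least $2^{-\mathrm{poly}(B)}$. Indeed, if $\zeta$ is a root of an integer polynomial $f$ off the imaginary axis, then $\zeta$ and $-\bar\zeta$ are distinct roots of $f(\lambda)f(-\lambda)$, and the standard root separation bound applies.

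Subdivide the part of $\Omega$ in $[0,2W]\times[-W,W]$ dyadically, until each cell has diameter at most $\theta/(2N)$ times its distance from $\mathcal Z$. It suffices to test this within a factor of two, using approximate roots. There are polynomially many generations, each with $O(N^3/\theta^2)$ cells.

The logarithmic derivative of each nonzero $h_{a,k}$ has modulus at most $N/\mathrm{dist}(\lambda,\mathcal Z)$. So its relative variation within a cell is at most $e^{\theta/2}-1\leq\theta$. The cell centres are the required points. ∎

***Proof of Proposition 2.*** The reduction is from 3-colourability of a connected graph with $n$ vertices and $m\geq1$ edges. On the closed unit polydisc, let

$$\Phi(z):=\sum_{\text{edges }\{i,j\}}\big(|z_i+z_j|+\sqrt3\,|z_i-z_j|\big).$$

By convexity, the maximum is attained with all $|z_i|=1$. An edge subtending an angle $\phi\in[0,\pi]$ then contributes $4\cos(\phi/2-\pi/3)$. So the maximum is $4m$ if the graph is 3-colourable.

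Conversely, suppose every edge angle is within $\pi/(3n)$ of $2\pi/3$, and normalize $z_1=1$. Along a spanning tree, each $z_i$ is within angle $(n-1)\pi/(3n)$ of a cube root of unity. Adjacent vertices get different roots, which gives a colouring. Hence, without a 3-colouring,
$$\max\Phi\leq4m-4\big(1-\cos\tfrac{\pi}{6n}\big)\leq4m(1-10\gamma),\qquad\gamma:=\frac1{80mn^2}.$$

Build a network in which each edge carries a signal one way, and every nonzero transfer function is a rational multiple of $g=1/(\lambda+1)$. It consists of copiers, with one input and at most two listeners, and adders, with two inputs and one listener.

Given $\epsilon>0$, a *rotor* is a copier feeding two copiers, which feed an adder with weights $\pm1/(4\epsilon)$. Its gain is
$$g^3r_0(r_1r_2-r_3r_4)/(4\epsilon),$$
where the $r_i$ are its link gains. At $\lambda=0$, the choice $r_0=1$, $r_1=r_2=1+\epsilon\zeta$, $r_3=r_4=1-\epsilon\zeta$ gives any gain $\zeta$ in the closed unit disc. With link errors at most $(1+\gamma)\epsilon$, the gain has modulus at most $(1+\gamma)(1+O(\epsilon))$ throughout $\mathbb C_+$.

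Copy the output $y_0$ of a root agent to $n$ rotors. Copy their outputs $z_i$, through trees of equal depth, to adders forming $z_i+z_j$ and $b(z_i-z_j)$ for each edge. Here $b$ is rational, with $\sqrt3\leq b\leq(1+\gamma)\sqrt3$. Pass each result through a rotor, sum them all, and return the sum to the root with weight $1/(4m)$. Every cycle of the signal flow passes through the root and has at most $N_0=O(n+m)$ links.

If the graph is 3-colourable, the rotors can make the loop gain one at $\lambda=0$. So $\delta^*(\mathcal N)\leq\epsilon$, by Lemma 2. If it is not, every $(1+\gamma)\epsilon$-mode in $\mathbb C_+$ satisfies

$$|y_0|\leq(1+\gamma)^3\big(1-10\gamma+O(N_0\epsilon)\big)|y_0|.$$

Take $\epsilon=\gamma/(CN_0)$, for a large absolute integer constant $C$. Then $y_0=0$, so all outputs vanish, which is a contradiction. Thus $\delta^*(\mathcal N)\geq(1+\gamma)\epsilon$. A correct statement (11), with $\delta=(1+\gamma/3)\epsilon$ and $\eta=\gamma\epsilon/4$, distinguishes the two cases, and $1/\eta$ is polynomial in $n$. ∎
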